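# Relaxed Non-Anticipativity Constraints Can Need Exponentially Many Fixed Linking Rows to Recover the Dantzig-Wolfe Bound under a Budget Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Elderhorst, Romeijnders, Lejeune, and Dehghanian accelerate Dantzig-Wolfe (DW) decomposition for monotone two-stage stochastic mixed-integer programs by relaxing the non-anticipativity constraints. This preserves the DW bound when the first-stage feasible set is a box, but not in general. We determine what it costs to repair the loss when there are $n$ binary first-stage variables, at most $k<n$ of them may equal one, and the second-stage value functions are non-increasing. We allow every convex master problem that accepts all integer solutions of the relaxed constraints and sees each scenario through the averages of $d$ arbitrary functions, fixed in advance and shared by the scenarios. Recovering the DW bound on all instances requires exactly $d=n+\sum_{j=1}^{k-1}\binom nj$. For $k=\lfloor n/2\rfloor$, we further prove (i) that $d\le 2^{n/8}$ can give a bound of $2^{-\Omega(n)}$ although costs are non-negative and the DW bound is one, (ii) that the DW bound on the savings can be matched within a factor $1+\varepsilon$ with $d=(\varepsilon n)^{\Theta(1/\varepsilon)}$ and no less, for small $\varepsilon\ge 2/n$, and (iii) that for polynomial $d$, branching on consensus variables can need $2^{\lfloor n/4\rfloor}$ nodes on polynomial-size instances whose DW bound is exact.

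**Key words:** stochastic programming, Dantzig-Wolfe decomposition, monotonicity, non-anticipativity, lower bounds.

## 1 Introduction

Planners often have to select a limited number of sites for equipment before demands or damages are known. Such problems are modeled as two-stage stochastic mixed-integer programs (SMIPs). Strong bounds are obtained by giving each scenario a copy $x_s$ of the first-stage decision, convexifying each scenario, and imposing the non-anticipativity constraints (NACs) $x_s=\hat x$, see, e.g., Carøe and Schultz (1999) and Lulli and Sen (2004).

If extra equipment never increases second-stage costs, then the NACs may be weakened to $x_s\le\hat x$. Singh et al. (2009) use this idea in capacity planning, and Elderhorst et al. (2026) develop it into a general *monotone* Dantzig-Wolfe (DW) algorithm. A column generated for one decision then also serves every larger decision, and they report time savings of up to 92%. Their Theorem 1 shows that the bound is unaffected if the convex hull of the first-stage feasible set is a box. Their Proposition 8 shows, with three variables, that it can be affected under a budget constraint. This is the constraint of their application, in which a limited number of adapters is installed in a power grid.

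We ask whether their Theorem 1 can be extended to the budget constraint by a better formulation. One might add valid inequalities, auxiliary variables, or relaxed NACs on nonlinear functions of the first-stage decision, while still letting a column serve every larger decision. We show that, when the budget is half the number of sites, no compact formulation fixed in advance achieves this.

The closest work on nonlinear NACs is by Cifuentes et al. (2025), who close the duality gap using exponentially many of them, and by Angulo and Dey (2026), who prove exponential lower bounds for four particular families using threshold degree. Nisan and Segal (2006) prove exponential lower bounds on the number of prices needed to support efficient allocations. These lower bounds concern problems on which linear prices are too weak. On our instances, the ordinary $n$ equalities already give the optimal value, so the difficulty is caused entirely by relaxing them. Moreover, our bounds hold for arbitrary families of functions. Kothari et al. (2026) relax the NACs differently, by aggregation, and recover the DW bound adaptively.

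Our key observation is that the master problem must be able to price the cheapest way of spending the budget that a column leaves unused. This completion cost is a simple function, but no low-dimensional space approximates it accurately for all prices.

We measure a formulation by its *width*, the number of coefficients through which a column is linked to the rest of the master problem. Our contributions are as follows.

- We find the exact width needed to recover the DW bound. Deleting the all-ones vector from $\{0,1\}^n$ raises it from at most $n$ to $2^n-2$. The optimal rows can be separated by a minimum cut.
- For $k=\lfloor n/2\rfloor$, we show that any constant-factor approximation of the DW bound on the *cost* needs exponential width. For the *savings*, we find the trade-off between width and accuracy, up to a constant factor in the exponent.
- For the same budget, we show that branching on consensus variables cannot efficiently compensate for polynomial width.

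Section 2 defines the formulations, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Relaxed Linking Schemes for Monotone Two-Stage SMIPs

Let $N=\{1,\dots,n\}$. We identify binary vectors with subsets of $N$, and write $x(B)=\sum_{i\in B}x_i$, $|x|=x(N)$, and $(t)_+=\max\{t,0\}$. We consider
$$z^\star=\min_{x\in\mathcal X}\Big\{c^\top x+\sum_{s\in S}p_sv_s(x)\Big\},$$
where $S$ is a finite set of scenarios with probabilities $p_s$. Every *instance* in this paper satisfies the following assumption.

**Assumption 1.** *We have $\mathcal X=\{x\in\{0,1\}^N:|x|\le k\}$ with $1\le k\le n-1$, and every $v_s:\mathcal X\to\mathbb R$ is non-increasing.*

The column weights of scenario $s$ form a probability distribution $\lambda_s$ on $\mathcal X$. Writing $\lambda[f]$ for the expectation of $f$ under $\lambda$, the traditional DW bound is
$$z_{\rm DW}=\min_{\hat x,\lambda}\Big\{c^\top\hat x+\sum_{s\in S}p_s\lambda_s[v_s]:\ \lambda_s[x]=\hat x\ \ \forall s\in S\Big\}\le z^\star .$$
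The monotone DW algorithm imposes $\lambda_s[x]\le\hat x$ and $\hat x\in\operatorname{conv}(\mathcal X)$ instead. Definition 1 describes the ways in which we allow this master problem to be strengthened.

**Definition 1.** *A relaxed linking scheme $\Phi$ of width $d$ consists of a map $\varphi:\mathcal X\to\mathbb R^d$ and, for every $S$, a convex set $C_S\subseteq\operatorname{conv}(\mathcal X)\times(\mathbb R^d)^S$ such that*
$$\big(\hat x,(\varphi(x_s))_{s\in S}\big)\in C_S\quad\text{whenever }\hat x,x_s\in\mathcal X\text{ and }x_s\le\hat x\text{ for all }s\in S.\tag{1}$$
*Its bound is*
$$z_\Phi=\inf_{\hat x,\lambda}\Big\{c^\top\hat x+\sum_{s\in S}p_s\lambda_s[v_s]:\ \big(\hat x,(\lambda_s[\varphi])_{s\in S}\big)\in C_S\Big\}.\tag{2}$$

Condition (1) says that a column may be used at every larger decision. It is what enlarges the effective domain of the restricted master problem, and it rules out the equality NACs. It also implies $z_\Phi\le z^\star$.

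The master problem of Elderhorst et al. (2026) is a scheme of width $n$. More generally, using the same $d$ linear linking rows in each scenario gives width at most $d$. The set $C_S$ may involve any number of further constraints and auxiliary variables, and $\varphi$ need not be monotone or efficiently computable. Like a family of NACs, however, $\varphi$ does not depend on the cost data.

**Remark 1.** One may also keep the budget constraint out of the pricing problems, so that the columns range over a box. This only adds columns to (2), so it does not escape our lower bounds.

## 3 The Effects of Limiting the Width

We consider exact recovery of $z_{\rm DW}$, two forms of approximate recovery, and branching, in this order. Let $L=\min\{\lfloor k/2\rfloor,\,n-k\}$, which equals $\lfloor n/4\rfloor$ if $k=\lfloor n/2\rfloor$.

### 3.1 Recovering the traditional bound

For $B\subseteq N$, let
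$$e_B(x)=(|x\cup B|-k)_+$$
be the number of sites in $B$ that must remain unequipped once $x$ is installed. For $x\le\hat x$ in $\mathcal X$, we have $e_B(x)\le e_B(\hat x)\le|B|-\hat x(B)$. Hence, imposing $\hat x\in\operatorname{conv}(\mathcal X)$ and, for each $\lambda=\lambda_s$,
$$\lambda[x]\le\hat x,\qquad \hat x(B)+\lambda[e_B]\le|B|\quad\text{for }1\le|B|\le k-1,\tag{3}$$
defines a scheme. All column coefficients in (3) are non-decreasing in $x$. Thus, a column still dominates every larger column of at least the same cost.

**Proposition 1.** *Let $\hat x\in\operatorname{conv}(\mathcal X)$ and $\lambda[x]\le\hat x$. If (3) holds, then some distribution $\lambda'$ on $\mathcal X$ satisfies $\lambda'[x]=\hat x$ and $\lambda'[v]\le\lambda[v]$ for every non-increasing $v$. Otherwise, a violated row is found by one minimum cut computation in a network with $|\operatorname{supp}\lambda|+n+2$ nodes.*

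The rows (3) therefore recover the traditional bound. Theorem 1 shows that no scheme does so with even one coefficient fewer.

**Theorem 1.** *The minimum width of a scheme with $z_\Phi\ge z_{\rm DW}$ on every instance is*
$$n+\sum_{j=1}^{k-1}\binom nj .$$
*It is attained by (3), and it is already necessary for instances with two scenarios and $c=0$.*

**Example 1.** Proposition 8 of Elderhorst et al. (2026) has $n=3$ and $k=2$. Its fractional solution has $\hat x=(1,\frac12,\frac12)$ and weight $\frac12$ on the column $\{2,3\}$. This solution violates the row for $B=\{1\}$, which reads $\hat x_1+\lambda(\{2,3\})\le1$. Here, width six is necessary and sufficient. For general $n$ and $k=n-1$, the minimum width is $2^n-2$.

### 3.2 Exponentially weaker bounds on the cost

Theorem 1 leaves open whether a narrow scheme can come close to $z_{\rm DW}$. In the worst case, it barely improves on the trivial bound of zero.

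**Theorem 2.** *Let $L\ge1$. For every scheme of width $d$, there is an instance with $c=0$ and two equally likely scenarios with non-negative integer costs, such that*
$$z_{\rm DW}=z^\star=1\qquad\text{and}\qquad z_\Phi\le44\,L^6\sqrt{(d+1)\,2^{-L}}.$$
*Both second-stage problems are mixed-integer programs with $O(n)$ variables and constraints, polynomially bounded integer data, and a non-negative technology matrix.*

For $k=\lfloor n/2\rfloor$ and $d\le2^{n/8}$, this gives $z_\Phi\le2^{-\Omega(n)}$. The monotonicity of these instances is detected by the sign test in Proposition 2 of Elderhorst et al. (2026). They have the same first stage as the resilience problem in that paper, although not its second stage.

### 3.3 Bounds on the savings

Let $z_0=\sum_sp_sv_s(0)$ be the cost of installing nothing. Every lower bound $z$ on $z^\star$ yields the upper bound $z_0-z$ on the attainable savings. We call a scheme *$\varepsilon$-accurate* if
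$$z_0-z_\Phi\le(1+\varepsilon)(z_0-z_{\rm DW})\quad\text{on every instance}.$$
For fixed $\varepsilon$, this can be achieved with polynomial width.

**Theorem 3.** *There are absolute constants $\gamma,\varepsilon_0>0$ such that the following hold.*

1. *For every integer $1\le D\le n$, some $(2/D)$-accurate scheme has width at most $(k+1)\sum_{j=0}^D\binom nj$.*
2. *For every integer $1\le m\le L/2$ and $0<\varepsilon<1/(24m)$, the width $d$ of every $\varepsilon$-accurate scheme satisfies $d+1>(L/(2m))^{\gamma m}/(144m^2)$.*
3. *For $k=\lfloor n/2\rfloor$ and $2/n\le\varepsilon\le\varepsilon_0$, the minimum width of an $\varepsilon$-accurate scheme is $(\varepsilon n)^{\Theta(1/\varepsilon)}$.*

The first part bounds only the width. The set $C_S$ in its proof is described by up to exponentially many inequalities.

### 3.4 Branch-and-bound procedure

The monotone DW algorithm closes its gap by branching on the consensus variables $\hat x_i$. The bound of a node is (2) with the branching variables fixed. The instances below have $c=0$, equally likely scenarios, and integer costs, so their objective values are multiples of $1/|S|$. We call a node *open* if its bound is at most $z^\star-1/|S|$. An open node cannot be pruned, even with an optimal incumbent and after rounding the bound up. If all nodes with at most $D$ fixed variables are open, then every branching rule needs at least $2^D$ nodes.

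**Theorem 4.** *Let $k=\lfloor n/2\rfloor$.*

1. *For every fixed $r\ge1$ and all large $n$, there is an explicit instance with $n^{O(r)}$ scenarios and $z_{\rm DW}=z^\star$ on which, for every scheme of width at most $n^r$, all nodes with at most $n/4$ fixed variables are open.*
2. *There is an absolute constant $\kappa>0$ such that, for all large $n$ and every scheme of width at most $2^{\sqrt n}$, there is a two-scenario instance with $z_{\rm DW}=z^\star$ on which all nodes with at most $\kappa\sqrt{n/\log_2n}$ fixed variables are open.*

*Both parts remain true if the fixings are also imposed on the columns.*

In the first part, the instance does not depend on the scheme. The conclusion therefore holds even if a new map $\varphi$, shared by the scenarios, is chosen at each node with full knowledge of the instance.

## 4 Conclusion

Relaxed NACs preserve the DW bound on a box. Under a single budget constraint, a fixed formulation that keeps their main benefit can need exponential width to match, or even approximate, the bound given by $n$ equalities.

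Our lower bounds do not cover rows generated separately for each scenario during the run. Proposition 1 shows that such rows recover the traditional bound and are easy to separate, and it would be useful to test them numerically. It also remains open whether the tree size in the two-scenario part of Theorem 4 can be raised to $2^{\Omega(n)}$.

## 5 Appendix: Proofs

All our lower bounds construct two distributions that the scheme cannot distinguish. Let $\Omega$ be a finite set, and give $\mathbb R^\Omega$ the standard inner product. Two distributions on $\Omega$ *agree on* a subspace $V\subseteq\mathbb R^\Omega$ if they give each $f\in V$ the same expectation. For $\xi:\Omega\to\mathcal X$, let $V_\xi$ be the span of the constant function and the components of $\varphi\circ\xi$. Then $\dim V_\xi\le d+1$.

**Lemma 1.** *Let $\xi,\hat\xi:\Omega\to\mathcal X$ satisfy $\xi\le\hat\xi$, and let $\mu^+,\mu^-$ agree on $V_\xi$. Let $\lambda_1$ be the law of $\xi$ under $\mu^+$, let every other $\lambda_s$ be the law of $\hat\xi$ under $\mu^-$, and let $\hat x=\mu^-[\hat\xi]$. This solution is feasible in (2).*

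*Proof.* For each $u\in\Omega$, apply (1) with $x_1=\xi(u)$, and with $\hat x$ and all other $x_s$ equal to $\hat\xi(u)$. Average these points of $C_S$ with weights $\mu^-$, and use $\mu^-[\varphi\circ\xi]=\mu^+[\varphi\circ\xi]$. □

**Lemma 2.** *Let $V\subseteq\mathbb R^\Omega$ be a subspace containing the constants, with orthogonal projection $P$.*

*(a) If $\psi'\ne0$ is orthogonal to $V$, then $\mu^\pm=2(\pm\psi')_+/\|\psi'\|_1$ are distributions that agree on $V$.*

*(b) If $\psi$ is a random vector and $\mathbb E[\psi\psi^\top]$ has spectral norm at most $\rho$, then some realization satisfies $\|P\psi\|_1^2\le\rho|\Omega|\dim V$.*

*Proof.* For (a), orthogonality to the constants gives the positive and negative parts of $\psi'$ equal mass, and $\mu^+-\mu^-$ is a multiple of $\psi'$. For (b), we have $\mathbb E\|P\psi\|_2^2=\operatorname{tr}(P\,\mathbb E[\psi\psi^\top])\le\rho\dim V$ and $\|P\psi\|_1^2\le|\Omega|\,\|P\psi\|_2^2$. □

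**Proof of Proposition 1.** The argument is a supply-demand computation in the manner of Gale (1957). Let $q=\hat x-\lambda[x]\ge0$. Join a source to each $x\in\operatorname{supp}\lambda$ with capacity $\lambda(x)(k-|x|)$. Join $x$ to each $i\in N\setminus x$ with capacity $\lambda(x)$, and each $i\in N$ to a sink with capacity $q_i$.

Note that $\min\{k-|x|,|B\setminus x|\}=|B\setminus x|-e_B(x)$. Hence, the smallest cut whose sink side meets $N$ in $B$ has capacity
$$q(N\setminus B)+\lambda\big[\min\{k-|x|,|B\setminus x|\}\big]=q(N)+\big(|B|-\hat x(B)-\lambda[e_B]\big).$$
The last bracket is zero for $B=\emptyset$. For $|B|\ge k$, we have $e_B(x)=|B|+x(N\setminus B)-k$, so the bracket is at least $k-\hat x(N)\ge0$. Thus, a minimum cut either gives a violated row of (3) or has capacity $q(N)$, and the latter occurs exactly when (3) holds.

In that case, some flow saturates all arcs into the sink. Let $f_x\in\mathbb R^N$ collect the flows leaving $x$. The point $x+f_x/\lambda(x)$ lies in $\{x':x\le x'\le\mathbf 1,\ x'(N)\le k\}$, a polytope with binary vertices. It is therefore the mean of a distribution on $\{x'\in\mathcal X:x'\ge x\}$. Mixing these distributions with weights $\lambda(x)$ gives $\lambda'$. □

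For $B\subseteq N$, let $\mathcal I_B$ be the instance with $c=0$ and two equally likely scenarios,
$$v_1(x)=|B|-e_B(x)=\min\{|B|,\,k-x(N\setminus B)\},\qquad v_2(x)=|B|-x(B).$$
Since $e_B\le v_2$ on $\mathcal X$ and $v_2$ is affine, we have $z_{\rm DW}\ge|B|/2$. Moreover, $v_1(x)+v_2(x)=|B|$ whenever $|x|=k$. Hence, $z_{\rm DW}=z^\star=|B|/2$.

Given $\xi$, let $\hat\xi(u)$ arise from $\xi(u)$ by adding as many elements of $B$ as the budget allows. Then $v_2\circ\hat\xi=e_B\circ\xi$. If $\mu^\pm$ agree on $V_\xi$, Lemma 1 shows that on $\mathcal I_B$,
$$z_\Phi\le\tfrac12|B|-\tfrac12\big(\mu^+[e_B\circ\xi]-\mu^-[e_B\circ\xi]\big).\tag{4}$$

**Proof of Theorem 1.** The scheme (3) has the stated width, and it satisfies $z_\Phi\ge z_{\rm DW}$ by Proposition 1.

Conversely, suppose that $z_\Phi\ge z_{\rm DW}$ on every $\mathcal I_B$. Take $\Omega=\mathcal X$, let $\xi$ be the identity, and let $V=V_\xi$. If $e_B\notin V$, then $\psi'=e_B-Pe_B$ satisfies $\langle\psi',e_B\rangle>0$, so Lemma 2(a) and (4) give $z_\Phi<z_{\rm DW}$. Thus, $V$ contains every $e_B$.

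Since $e_{N\setminus\{i\}}(x)=n-1-k+x_i$, the space $V$ contains all affine functions. As $|x\cup B|$ is affine in $x$, it also contains
$$f_B(x)=(k-|x\cup B|)_+=e_B(x)+k-|x\cup B|.$$

Let $\mathcal P$ be the family of subsets of $N$ with at most $k-1$ elements. We show that the functions $f_B$, $B\in\mathcal P$, are linearly independent, using the factorization of Wilf (1968) and Lindström (1969). For $U\in\mathcal P$ and $r=k-1-|U|$, put
$$G(U)=\sum_{T\in\mathcal P,\,T\supseteq U}(-1)^{|T\setminus U|}(k-|T|)=\sum_{j=0}^r(-1)^j\binom{n-|U|}{j}(r+1-j).$$
This is the coefficient of $t^r$ in $(1-t)^{n-|U|}(1-t)^{-2}$. Hence, $G(U)=(-1)^r\binom{n-|U|-2}{r}$, which is non-zero because $k\le n-1$. By Möbius inversion,
$$f_B(x)=\sum_{U\in\mathcal P}\mathbf 1_{x\subseteq U}\,G(U)\,\mathbf 1_{B\subseteq U}\qquad(x,B\in\mathcal P),$$
where both sides vanish if $|x\cup B|\ge k$. The inclusion matrix of $\mathcal P$, ordered by size, is triangular with unit diagonal. So the matrix $(f_B(x))_{x,B\in\mathcal P}$ is non-singular.

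Every $f_B$ vanishes on the layer $|x|=k$. On that layer, $x_1,\dots,x_n$ are linearly independent: if $w^\top x=0$ there, then exchanging two elements shows that all $w_i$ are equal, and hence zero. Therefore, $d+1\ge\dim V\ge|\mathcal P|+n$, as claimed. □

The remaining proofs use *pair embeddings*. Label $2M$ distinct elements of $N$ as $(i,0),(i,1)$ for $i=1,\dots,M$, and choose a set $J$ of further elements. On $\Omega=\{0,1\}^M$, put
$$\xi(u)=J\cup\{(i,u_i):i=1,\dots,M\}.$$

**Proof of Theorem 2.** *Step 1: a completion cost that encodes a parity.* Take a pair embedding with $M=L$ and $|J|=k-2L$, and $L$ further elements $r_1,\dots,r_L$. This uses $k+L\le n$ elements. Given $I\subseteq\{1,\dots,L\}$ and $\omega\in\{0,\dots,L^2-1\}^L$, let
$$F(t)=t^2+(L-|I|)t+(t\bmod2),\qquad\delta_j=F(j)-F(j-1)=L-|I|+4\lceil j/2\rceil-2.$$
Then $0\le\delta_1\le\dots\le\delta_L\le3L$. Define weights $w\in\mathbb Z_+^N$ as follows:

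- $0$ on $J$, and on $(i,0)$ for $i\in I$;
- $3L+\omega_i$ on $(i,1)$;
- $3L-\delta_j$ on $r_j$;
- $3L$ on all other elements.

Let $g(x)=\min\{w^\top x':x'\in\mathcal X,\ x'\ge x,\ |x'|=k\}$, which is non-decreasing on $\mathcal X$. For $u\in\Omega$, put
$$t(u)=\sum_{i\in I}u_i,\qquad Q(u)=\omega^\top u+t(u)^2+(L-|I|)\,t(u)\in\{0,\dots,2L^3-1\}.$$

Since $|\xi(u)|=k-L$, a cheapest completion $\hat\xi(u)$ adds the $L$ lightest missing elements. Writing $t=t(u)$, we can take the $t$ missing elements $(i,0)$ with $i\in I$, together with $r_{t+1},\dots,r_L$. These weigh $3L(L-t)-F(L)+F(t)$, while $\xi(u)$ weighs $3L(L-|I|+t)+\omega^\top u$. Thus, for a constant $g_0$ independent of $u$,
$$g(\xi(u))=w^\top\hat\xi(u)=g_0+Q(u)+(t(u)\bmod2).\tag{5}$$

*Step 2: hiding the parity from the scheme.* Choose $I$ and $\omega$ independently and uniformly, and define
$$K(u,u')=\mathbb E\big[(-1)^{t(u)+t(u')}\mathbf 1_{Q(u)=Q(u')}\big].$$
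Fix $u,u'$. Let $\Delta=\{i:u_i\ne u_i'\}$, and let $I_i$ indicate whether $i\in I$. Then $(-1)^{t(u)+t(u')}=\prod_{i\in\Delta}(-1)^{I_i}$. Factoring $t(u)^2-t(u')^2$ gives
$$Q(u)-Q(u')=\sum_{i\in\Delta}(u_i-u_i')(\omega_i+\sigma I_i),$$
where
$$\sigma=t(u)+t(u')+L-|I|=L+\sum_{i\notin\Delta}I_i(2u_i-1)\in[0,2L].$$

Condition on $(I_i)_{i\notin\Delta}$, which fixes $\sigma$. The conditional expectation in the definition of $K$ is the sum of $\prod_{i\in\Delta}\nu(a_i)$ over all $a\in\mathbb Z^\Delta$ with $\sum_{i\in\Delta}(u_i-u_i')a_i=0$, where
$$\nu(j)=\tfrac12\Pr(\omega_1=j)-\tfrac12\Pr(\omega_1=j-\sigma).$$
Since $\omega_1$ is uniform on $L^2$ consecutive integers, $\sum_j|\nu(j)|\le\sigma/L^2\le2/L$. Hence, $|K(u,u')|\le(2/L)^{|\Delta|}$. The symmetric matrix $K$ has absolute row sums at most $(1+2/L)^L\le e^2$, so its spectral norm is at most $e^2$.

For an integer $j$, let $\psi_j(u)=-(-1)^{t(u)}\mathbf 1_{Q(u)=j}$. Then $K=\mathbb E\sum_j\psi_j\psi_j^\top$. Let $\tau=\tau(I,\omega)$ be a most frequent value of $Q$, and let $\psi=\psi_\tau$. Since $0\preceq\mathbb E[\psi\psi^\top]\preceq K$, Lemma 2(b) with $V=V_\xi$ lets us fix $I$ and $\omega$ such that
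$$\beta:=\|P\psi\|_1\le e\sqrt{(d+1)2^L},\qquad\|\psi\|_1\ge\frac{2^L}{2L^3}.\tag{6}$$

*Step 3: the instance.* Let $\theta=g_0+\tau$, $W=\max_iw_i$, and $\ell(x)=w^\top x+W(k-|x|)$. The function $\ell$ is affine and non-increasing. Moreover, $g\le\ell$ on $\mathcal X$, with equality if $|x|=k$. Define the non-increasing functions
$$v_1(x)=2(\theta+1-g(x))_+,\qquad v_2(x)=2(\ell(x)-\theta)_+ .$$
If $\lambda_1[x]=\lambda_2[x]=\hat x$, then the objective value is at least $(\theta+1-\ell(\hat x))+(\ell(\hat x)-\theta)=1$. If $Q(u)=\tau$, then $w^\top\hat\xi(u)\in\{\theta,\theta+1\}$ by (5), so the decision $\hat\xi(u)$ has objective value one. Hence, $z_{\rm DW}=z^\star=1$.

*Step 4: the bound of the scheme.* We claim that $z_\Phi\le8L^3\beta/\|\psi\|_1$. By (6) and $16e<44$, this implies the stated bound.

If $\beta>\|\psi\|_1/2$, the claim follows from $z_\Phi\le1$. Otherwise, $\psi'=\psi-P\psi$ satisfies $\|\psi'\|_1\ge\|\psi\|_1/2$. Let $\mu^\pm$ be as in Lemma 2(a). By (5), both $\frac12v_1(\xi(u))$ and $\frac12v_2(\hat\xi(u))$ lie in $[0,2L^3]$. The first vanishes if $\psi(u)=1$, and the second if $\psi(u)=-1$.

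Where $\psi\ne1$, we have $(\psi')_+\le(-P\psi)_+$. Where $\psi\ne-1$, we have $(-\psi')_+\le(P\psi)_+$. Lemma 1 therefore gives
$$z_\Phi\le2L^3\big(\mu^+(\psi\ne1)+\mu^-(\psi\ne-1)\big)\le2L^3\frac{2\beta}{\|\psi'\|_1}\le\frac{8L^3\beta}{\|\psi\|_1}.$$

*Step 5: the second-stage programs.* Let $A=\{w_1,\dots,w_n\}$. For $\alpha\in A$ and every completion $x'$ of $x$,
$$w^\top x'=k\alpha+\sum_i(w_i-\alpha)x_i'\ge k\alpha+\sum_i(w_i-\alpha)_+x_i-\sum_i(\alpha-w_i)_+ .$$
For a cheapest completion, equality holds when $\alpha$ is the largest added weight, or when $\alpha=\min A$ if $|x|=k$. So $g(x)$ is the maximum of the right-hand side over $\alpha\in A$. With $h_\alpha=\theta+1-k\alpha+\sum_i(\alpha-w_i)_+$, we obtain
$$v_1(x)=\min_{y_0\ge0,\ y\in\{0,1\}^A}\Big\{2y_0:\ \sum_{\alpha\in A}y(\alpha)\ge1,\ \ y_0+\sum_i(w_i-\alpha)_+x_i\ge h_\alpha y(\alpha)\ \ \forall\alpha\in A\Big\},$$
$$v_2(x)=\min_{y_0\ge0}\Big\{2y_0:\ y_0+\sum_i(W-w_i)x_i\ge Wk-\theta\Big\}.$$
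These programs have the stated properties, and a polynomial upper bound on $y_0$ can be added without changing their values. □

We next use the following theorem of Paturi (1992). There is a constant $\gamma>0$ such that, for all $m\ge1$, every real polynomial within $1/3$ of the majority function on $\{0,1\}^{2m-1}$ has degree at least $\gamma m$. Lemma 3 transfers this bound to arbitrary subspaces by the pattern matrix method of Sherstov (2011).

**Lemma 3.** *Let $m,q$ be positive integers with $b=2mq\le M$, and let $\xi$ be a pair embedding with $M$ pairs and $|J|=k-M-b/2$. Let $V\subseteq\mathbb R^\Omega$ be a subspace containing the constants, with*
$$\dim V\le\frac{(M/b)^{\gamma m}}{144m^2}.$$
*Then there are a set $B$ of $b$ paired elements and distributions $\mu^\pm$ agreeing on $V$ such that $\mu^+[e_B\circ\xi]-\mu^-[e_B\circ\xi]\ge q/12$.*

*Proof.* Let $h(y)=(|y|-b/2)_+$ on $\{0,1\}^b$. Suppose that a polynomial of degree less than $\gamma m$ is within $q/6$ of $h$. Identify its variables in $2m$ blocks of size $q$, and divide by $q$. The resulting polynomial $p$ is within $1/6$ of $(|y|-m)_+$ on $\{0,1\}^{2m}$. Then $p(1,y')-p(0,y')$ is within $1/3$ of $\mathbf 1_{|y'|\ge m}$, contradicting Paturi's theorem.

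By linear programming duality, there is thus a function $\psi_0$ on $\{0,1\}^b$ that is orthogonal to all polynomials of degree less than $\gamma m$, with $\|\psi_0\|_1=1$ and $\langle\psi_0,h\rangle\ge q/6$.

Choose a uniformly random $b$-element set $I\subseteq\{1,\dots,M\}$, identified with $\{1,\dots,b\}$ in increasing order, and a uniform $a\in\{0,1\}^I$. With $\oplus$ denoting addition modulo two, put
$$B=\{(i,a_i):i\in I\},\qquad\psi(u)=2^{b-M}\psi_0(u_I\oplus a).$$
Since $|\xi(u)\cup B|=k-b/2+|u_I\oplus a|$, we have $e_B(\xi(u))=h(u_I\oplus a)\in[0,mq]$. Moreover, $\|\psi\|_1=1$ and $\langle\psi,e_B\circ\xi\rangle\ge q/6$.

The characters $\chi_T(u)=(-1)^{u(T)}$ form an orthogonal basis of $\mathbb R^\Omega$, with squared norms $2^M$. The product $\langle\psi,\chi_T\rangle$ is zero unless $T\subseteq I$ and $|T|\ge\gamma m$. In that case, it equals $\chi_T(a)\langle\psi_0,\chi_T\rangle$, which is at most one in absolute value. Averaging over $a$ shows that $\mathbb E[\psi\psi^\top]$ is diagonal in this basis. As $\Pr(T\subseteq I)\le(b/M)^{|T|}$, its spectral norm is at most $2^{-M}(b/M)^{\gamma m}$.

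By Lemma 2(b), some $I$ and $a$ satisfy $\|P\psi\|_1\le1/(12m)$. Then $\psi'=\psi-P\psi$ has $\|\psi'\|_1\le2$ and
$$\langle\psi',e_B\circ\xi\rangle\ge\frac q6-\frac{mq}{12m}=\frac q{12}.$$
Lemma 2(a) gives the required distributions. □

For $M=L$ and any even $b\le L$, the embedding in Lemma 3 exists, because $k-L-b/2\ge0$ and $k+L-b/2\le n$.

**Proof of Theorem 3.** *Part 1.* Let $\varepsilon=2/D$. Let $\varphi$ consist of the functions $\mathbf 1_{|x|=r}\prod_{i\in T}x_i$ with $0\le r\le k$ and $|T|\le D$. Their span contains every function that is a polynomial of degree at most $D$ on each layer $|x|=r$.

By Jackson's theorem (Cheney, 1966, Chapter 4), a 1-Lipschitz function on an interval of length $b$ is within $\pi b/(4D+4)\le b/D$ of a polynomial of degree at most $D$. On the layer $|x|=r$, the function $e_B(x)=(|B\setminus x|-k+r)_+$ is 1-Lipschitz in the affine quantity $|B\setminus x|\in[0,|B|]$. Approximating on each layer and subtracting $|B|/D$ gives a function $\tilde e_B$ in the span of $\varphi$ with
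$$e_B-\varepsilon|B|\le\tilde e_B\le e_B .$$

Replace $e_B$ by $\tilde e_B$ in (3). The resulting rows are linear in $(\hat x,\lambda_s[\varphi])$ and satisfy (1), so they define a scheme. Consider a feasible solution with objective value $z$. It satisfies $\hat x(B)+\lambda_s[e_B]\le(1+\varepsilon)|B|$ for $1\le|B|\le k-1$.

Divide $\hat x$ and all $\lambda_s$ by $1+\varepsilon$, and put the remaining mass on the column $0$. Since $e_B(0)=0$ for these $B$, the new solution satisfies (3). Proposition 1 gives $z_{\rm DW}\le(z+\varepsilon z_0)/(1+\varepsilon)$, that is, $z_0-z\le(1+\varepsilon)(z_0-z_{\rm DW})$.

*Part 2.* If the inequality fails, apply Lemma 3 with $M=L$, $q=1$, and $V=V_\xi$. The instance $\mathcal I_B$ has $z_0=2m$ and $z_{\rm DW}=m$, while (4) gives $z_\Phi\le m-1/24$. Thus, $z_0-z_\Phi\ge m+1/24>(1+\varepsilon)m$, and the scheme is not $\varepsilon$-accurate.

*Part 3.* For the upper bound, take $D=\lceil2/\varepsilon\rceil\le n$. The width is at most $n(en/D)^D$. Since $\varepsilon n\ge2$, we have $en/D\le(\varepsilon n)^2$ and $n\le\varepsilon n\,2^{1/\varepsilon}\le(\varepsilon n)^{1+1/\varepsilon}$. So the width is $(\varepsilon n)^{O(1/\varepsilon)}$.

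For the lower bound, take $m=\lfloor1/(25\varepsilon)\rfloor$. If $\varepsilon_0$ is small enough, then $m\ge1$, $L\ge n/6$, and $2^{\gamma m/2}\ge288m^2$. It follows that $L/(2m)\ge\varepsilon n\ge2$, and Part 2 gives $d+1>2(\varepsilon n)^{\gamma m/2}$. □

**Proof of Theorem 4.** Describe a node by the disjoint sets $N_0$ and $N_1$ of variables fixed to zero and one.

*Part 1.* Let $m=\lceil(r+1)/\gamma\rceil$, $q=12$, and $b=24m$. The instance contains the two scenarios of $\mathcal I_B$ for every $b$-element set $B\subseteq N$, all equally likely. Thus, $|S|=2\binom nb$. The argument given for $\mathcal I_B$ applies to each pair of scenarios and yields $z_{\rm DW}=z^\star=b/2$.

Consider a node with at most $n/4$ fixed variables. For large $n$, there is a pair embedding with $M=\lfloor n/9\rfloor$ and $|J|=k-M-b/2$ that avoids $N_0$ and has $N_1\subseteq J$. Indeed, $|J|\ge n/4$ and $2M+|J|+n/4\le n$. Also, $n^r+1\le(M/b)^{\gamma m}/(144m^2)$ for large $n$. Lemma 3 with $V=V_\xi$ provides $B$ and $\mu^\pm$.

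Obtain $\hat\xi(u)$ from $\xi(u)$ by adding as many elements of $B$ as possible, and then elements outside $N_0$ until the size is $k$. Apply Lemma 1, with the first scenario of $\mathcal I_B$ as scenario 1. The consensus variables and all columns used respect the fixings. As in (4), the costs of the two scenarios of $\mathcal I_B$ sum to at most $b-q/12=b-1$. Those of every other pair sum to $b$, because $|\hat\xi(u)|=k$. The node bound is therefore at most $b/2-1/|S|$.

*Part 2.* Put
$$\kappa=\frac{\sqrt\gamma}{20},\quad D=\Big\lfloor\kappa\sqrt{n/\log_2n}\Big\rfloor,\quad q=24(D+1),\quad m=\Big\lfloor\frac L{4q}\Big\rfloor,\quad b=2mq\le\frac L2 .$$
Take a pair embedding $\xi$ with $M=L$ and $|J|=k-L-b/2$. For each node $\nu=(N_0,N_1)$ with at most $D$ fixed variables, let $\xi_\nu(u)=(\xi(u)\cup N_1)\setminus N_0$. For large $n$, this set has at most $k-b/2+D\le k$ elements.

There are at most $(2n+1)^D$ such nodes. Let $V$ be the sum of their spaces $V_{\xi_\nu}$. Then
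$$\log_2\dim V\le(\kappa+o(1))\sqrt{n\log_2n},\qquad\gamma m=\Big(\frac{\gamma}{384\kappa}+o(1)\Big)\sqrt{n\log_2n}.$$
Since $\kappa^2<\gamma/384$ and $L/b\ge2$, Lemma 3 applies for large $n$. It provides one set $B$ and one pair $\mu^\pm$ for all these nodes. We use the instance $\mathcal I_B$.

For a node $\nu$, obtain $\hat\xi_\nu(u)$ from $\xi_\nu(u)$ by adding as many elements of $B\setminus N_0$ as possible. Changing one coordinate changes $e_B$ by at most one, so $|e_B\circ\xi_\nu-e_B\circ\xi|\le D$. If the budget is exhausted, then $v_2(\hat\xi_\nu(u))=e_B(\xi_\nu(u))$. Otherwise, $v_2(\hat\xi_\nu(u))\le|N_0|\le D$. Consequently,
$$v_1\circ\xi_\nu\le b-e_B\circ\xi+D,\qquad v_2\circ\hat\xi_\nu\le e_B\circ\xi+D.$$
Lemma 1, applied to $\xi_\nu$ and $\hat\xi_\nu$, gives a solution whose consensus variables and columns respect the fixings. Its objective value is at most $b/2+D-q/24=z^\star-1$, so the node is open. □
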